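\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tnorm}[1]{\lVert#1\rVert_{\tau}}
\newcommand{\inorm}[1]{\lVert#1\rVert_{\mathcal L_\infty}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Hb}{\bar{\mathcal H}}
\newcommand{\Hm}{\mathcal H_{xm}}
\newcommand{\Hu}{\mathcal H_{xum}}
\newcommand{\Gm}{\mathcal G_{xm}}
\newcommand{\Gu}{\mathcal G_{xum}}
\newcommand{\tw}{\tilde\omega}
\newcommand{\hs}{\hat\sigma}
\newcommand{\rt}{\mathrm r}
\newcommand{\idt}{\mathrm{id}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\lmin}{\underline\lambda}
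\newcommand{\lmax}{\bar\lambda}

\begin{document}

\title{\LARGE A Short Proof of Performance Bounds for $\mathcal L_1$ Adaptive Control of Linear Parameter-Varying Systems with Unmatched Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear parameter-varying (LPV) models let the desired response of a plant change across its operating envelope. Zhao, Snyder, Hovakimyan and Cao designed an $\mathcal L_1$ adaptive controller for such models with an unknown input gain and unmatched Lipschitz uncertainties, and bounded the deviation of the closed loop from a reference system and from an ideal system. This paper gives a short, self-contained proof of these bounds under the same Lyapunov and small-gain conditions. After the uncertainty is cut off outside a ball, one contraction inequality controls both the reference loop and the adaptive loop, and the estimator is treated as a weighted average. The sampling time must satisfy an explicit condition. The original condition implies it once two Lipschitz constants are corrected and the unmatched input matrix is normalized as the original proof presupposes. A scalar example shows that the bounds can fail without the correction.
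\end{abstract}

\section{Introduction}
Gain-scheduled controllers are often designed from {\em linear parameter-varying} (LPV) models \cite{rugh}, which are never exact. An {\em $\mathcal L_1$ adaptive controller} \cite{book} estimates the model error and cancels it within the bandwidth of a low-pass filter. It is analyzed by comparison with a non-adaptive reference system that knows the error. Zhao, Snyder, Hovakimyan and Cao \cite{source} carried out this program for LPV systems with an unknown input gain and with nonlinear uncertainties that need not enter through the control channel. Their main result \cite[Theorem~1]{source} bounds the distance to the reference system uniformly in time, and \cite[Theorem~2]{source} deduces a bound on the distance to the uncertainty-free system.

For time-invariant desired dynamics, one can bound the prediction error and absorb its derivative in the filter. See \cite[Section~3.3]{book}, \cite{governor,mpc}, and \cite{switched} for switched models. In the LPV setting this route differentiates scheduled matrices that are not all assumed to be Lipschitz, and it leads to a different condition on the sampling time. The proof in \cite{source} instead bounds the estimation error pointwise, by a componentwise mean value theorem and conversions between vector norms, as does \cite{qp}. It passes this error through the filter by a two-stage Lyapunov estimate that is restarted after the first sample. It also uses two first-crossing arguments, one for the reference state and one for the state and input errors together.

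\underline{\it Statement of Contributions.}
We derive both theorems from three elementary lemmas, without using any result of \cite{source}. There are three simplifications. First, we cut off the uncertainty outside a ball. Boundedness of the reference system and closeness of the adaptive system then become two instances of one inequality, global existence is automatic, and only one scalar quantity has to be followed in time. Second, we keep the estimate in the form of a weighted average, which removes the componentwise analysis. Third, one bound on a transition matrix does the work of \cite[Lemmas~3, 6, 7 and~11]{source}. The time regularity of the matched and unmatched parts of the uncertainty, established in an appendix of \cite{source}, is not needed.

We keep the Lyapunov and small-gain hypotheses and the final bounds of \cite{source}. The sampling condition printed there needs a correction: it omits the variation of a term caused by the baseline feedback, and both theorems are false as printed (Section~\ref{sec:example}). Its derivation also presupposes a normalization of the unmatched input matrix. With that correction and normalization, every sampling time $T$ admitted in \cite{source} is admitted here (Remark~\ref{rem:compare}). In addition, the guaranteed distance to the reference system improves from $O(\sqrt T)$ to $O(T)$.

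The controller, the reference system, the input-output form of the loop and the formula for the sampled prediction error come from \cite{book,source}. Ortega and Panteley \cite{ortega} also regard an $\mathcal L_1$ controller as a perturbed non-adaptive one. The cutoff is a standard device for differential equations. The contraction inequality is the incremental small-gain estimate \cite{zames}, in the form emphasized by Palais \cite{palais}.

Sections~\ref{sec:problem}--\ref{sec:controller} describe the plant, the preliminaries and the controller. Section~\ref{sec:analysis} contains the main proof, and Section~\ref{sec:example} the example.

Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, $\I$ is an identity, and $M^\dagger$ is the pseudo-inverse of $M$. For a signal $v$ we write $\tnorm{v}\triangleq\sup_{0\le t\le\tau}\norm{v(t)}$ and $\inorm{v}\triangleq\sup_{t\ge0}\norm{v(t)}$. Parameter-dependent matrices are bounded and Borel measurable, their argument $\theta(t)$ is usually suppressed, and differential equations hold almost everywhere. If a matrix $M$ depends on $\theta\in\Theta$ or $\omega\in\Omega$, then $b_M$ is the supremum of $\norm M$ over these sets.

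\section{Problem Statement}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant0}
\dot x=A(\theta)x+B(\theta)\omega u_{\rm total}+f(t,x),\qquad y=C_m(\theta)x,\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u_{\rm total}\in\R^m$ and $\norm{x_0}\le\rho_0$. The parameter $\theta(t)$ is measured, while $\omega$ and $f$ are unknown.

\begin{assumption}[Input gain]\label{as:gain}
The matrix $\omega$ is invertible and lies in a compact set $\Omega\subset\R^{m\times m}$.
\end{assumption}

\begin{assumption}[Uncertainty]
There are constants $b_f^0$, $l_f$ and, for each $\delta>0$, $L_f^\delta$ such that
\[
\norm{f(t,0)}\le b_f^0,\qquad \norm{f(t,x)-f(t',x')}\le L_f^\delta\norm{x-x'}+l_f|t-t'|
\]
whenever $t,t'\ge0$ and $\norm x,\norm{x'}\le\delta$.
\end{assumption}

\begin{assumption}[Scheduling]
The trajectory $\theta$ is absolutely continuous, $(\theta,\dot\theta)$ stays in a compact set $\Theta\times\Theta_d$, and $\norm{\dot\theta}\le b_{\dot\theta}$. On $\Theta$, the matrix $B$ has full column rank, and $B$ and the baseline gain $K_x$ are Lipschitz with constants $L_B$ and $L_{K_x}$.
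\end{assumption}

The input is $u_{\rm total}=K_xx+u$, where $u$ is the adaptive part. With $A_m\triangleq A+BK_x$ and $\tw\triangleq\omega-\I$, the plant becomes
\begin{equation}\label{eq:plant}
\dot x=A_mx+B\omega u+\bar f(t,x),\qquad \bar f(t,x)\triangleq f(t,x)+B\tw K_xx .
\end{equation}
Given a bounded piecewise-continuous command $r$ and a feedforward gain $K_r(\theta)$, the aim is to stay near the {\em ideal system}\footnote{The display defining the ideal input in \cite{source} reads $K_rx_\idt$, but the proofs there use $K_rr$.}
\begin{equation}\label{eq:ideal}
\dot x_\idt=A_mx_\idt+Bu_\idt,\qquad u_\idt=K_rr,\qquad y_\idt=C_mx_\idt,\qquad x_\idt(0)=x_0 .
\end{equation}

We call $(P,\mu)$ a {\em Lyapunov pair} for a matrix $M(\theta)$ if $\mu>0$, $P(\theta)$ is continuously differentiable, symmetric and positive definite on $\Theta$, and $M^\top P+PM+\dot P\le-\mu P$ on $\Theta\times\Theta_d$. The smallest and largest eigenvalues of $P$ over $\Theta$ are $\lmin_P$ and $\lmax_P$.

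\begin{assumption}[Stability of the ideal system]\label{as:lyap}
The matrix $A_m$ has a Lyapunov pair $(P,\mu_P)$.
\end{assumption}

\begin{remark}
These assumptions follow from those of \cite{source}, where in addition $\omega$ is diagonally dominant and $B^\dagger$ is assumed Lipschitz.
\end{remark}

\section{Preliminaries and a Basic Lemma}\label{sec:prelim}
Choose $B_u(\theta)\in\R^{n\times(n-m)}$ of full column rank with $B^\top B_u=0$, so that $BB^\dagger+B_uB_u^\dagger=\I$ and $B_u^\dagger B=0$. Then $\bar f=Bf_1+B_uf_2$, where
\[
f_1\triangleq B^\dagger\bar f=B^\dagger f+\tw K_xx,\qquad f_2\triangleq B_u^\dagger\bar f=B_u^\dagger f .
\]
These formulas show that $\norm{f_i(t,0)}\le b_{f_i}^0$ and that $f_i(t,\cdot)$ is $L_{f_i}^\delta$-Lipschitz on the ball $\norm x\le\delta$, with
\[
b_{f_1}^0\triangleq b_{B^\dagger}b_f^0,\qquad b_{f_2}^0\triangleq b_{B_u^\dagger}b_f^0,\qquad
L_{f_1}^\delta\triangleq b_{B^\dagger}L_f^\delta+b_{\tw K_x},\qquad L_{f_2}^\delta\triangleq b_{B_u^\dagger}L_f^\delta .
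\]
Let $L_{\bar f}^\delta$ and $l_{\bar f}^\delta$ be any Lipschitz constants of $\bar f$ in $x$ and in $t$ on this ball. By the product rule one may take $L_{\bar f}^\delta=L_f^\delta+b_{B\tw K_x}$ and $l_{\bar f}^\delta=l_f+b_{\tw}(L_Bb_{K_x}+b_BL_{K_x})b_{\dot\theta}\delta$.

\begin{definition}
Let $\mathcal G$ be the input-output mapping of an LPV system with zero initial state. We write $\norm{\mathcal G}$ for any fixed {\em peak-to-peak gain (PPG) bound}, that is, a constant with $\tnorm{\mathcal Gv}\le\norm{\mathcal G}\tnorm v$ for all $\tau$, all inputs $v$ and all admissible $\theta$. For a time-invariant system one may use the $\mathcal L_1$ norm.
\end{definition}

\begin{lemma}\label{lem:transition}
If $(P,\mu)$ is a Lyapunov pair for $M$, then the transition matrix $\Phi$ of $\dot z=Mz$ satisfies, for all $t\ge\xi\ge0$ and all vectors $v$,
\[
e^{\mu(t-\xi)/2}\norm{\Phi(t,\xi)v}\le\sqrt{v^\top P(\theta(\xi))v/\lmin_P}\le\norm{P(\theta(\xi))v}/\lmin_P .
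\]
\end{lemma}
\begin{proof}
The function $e^{\mu t}z^\top Pz$ does not increase along solutions, and $\lmin_P\I\le P\le P^2/\lmin_P$.
\end{proof}

In particular, the solution of $\dot x_\ini=A_mx_\ini$, $x_\ini(0)=x_0$, satisfies $\inorm{x_\ini}\le\rho_\ini\triangleq\rho_0(\lmax_P/\lmin_P)^{1/2}$.

\section{Robust Adaptive Control Architecture}\label{sec:controller}
The controller of \cite{source} is specified by a constant $a>0$, a sampling time $T>0$, a gain $K$ such that $-\omega K$ is Hurwitz, and an LPV mapping $\Hb$ of finite PPG that compensates for the unmatched uncertainty. How $\Hb$ is synthesized plays no role below. We combine the matched and unmatched channels in the mapping
\[
\Pi\triangleq B^\dagger+\Hb B_u^\dagger,\qquad\text{which satisfies}\qquad \Pi B=\I .
\]

{\bf State Predictor:} With $\tilde x\triangleq\hat x-x$,
\begin{equation}\label{eq:predictor}
\dot{\hat x}=A_mx+Bu+\hs-a\tilde x,\qquad \hat x(0)=x_0 .
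\end{equation}

{\bf Adaptive Law:} For $i=0,1,2,\dots$,
\begin{equation}\label{eq:adaptive}
\hs(t)=-\frac{a}{e^{aT}-1}\,\tilde x(iT),\qquad t\in[iT,(i+1)T).
\end{equation}

{\bf Control Law:}
\begin{equation}\label{eq:control}
\dot u=-K\left(u+\Pi\hs-K_rr\right),\qquad u(0)=0 .
\end{equation}

Let $\cC$ be the low-pass filter with transfer function $(s\I+\omega K)^{-1}\omega K$. Let $\Hm$ and $\Hu$ be the input-to-state mappings of $(A_m,B)$ and $(A_m,B_u)$, which have finite PPG by Lemma~\ref{lem:transition}. Put
\[
\Gm\triangleq\Hm(\I-\cC),\qquad \Gu\triangleq\Hu-\Hm\cC\Hb,\qquad \cF\triangleq\cC\Pi .
\]
The last standing assumption is also made in \cite{source}.

\begin{assumption}[Stability of $\cF$]\label{as:F}
The strictly proper mapping $\cF$ has an LPV realization $(A_\cF,B_\cF,C_\cF)$ in which $A_\cF$ has a Lyapunov pair $(P_\cF,\mu_\cF)$.
\end{assumption}

We set $\nu\triangleq\mu_\cF/2$ and $\kappa\triangleq\sup_\Theta\norm{C_\cF}\,\sup_\Theta\norm{P_\cF B_\cF}/(\nu\lmin_{P_\cF})$.

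\section{Stability and Performance Analysis}\label{sec:analysis}
The {\em reference system} uses the true uncertainty in place of the estimate:
\begin{equation}\label{eq:reference}
\dot x_\rt=A_mx_\rt+B\omega u_\rt+\bar f(t,x_\rt),\qquad
\omega u_\rt=\cC\big(K_rr-f_1(\cdot,x_\rt)-\Hb f_2(\cdot,x_\rt)\big),
\end{equation}
with $x_\rt(0)=x_0$ and $y_\rt=C_mx_\rt$. We shall see that the adaptive loop is this system with an input disturbance $d$, the filtered estimation error. Lemma~\ref{lem:reference} bounds the effect of $d$, and Lemma~\ref{lem:estimator} bounds $d$ itself.

\subsection{Stability condition}
Fix positive constants $\rho_r$, $\gamma_1$, $\bar\gamma_0$, and put $\rho\triangleq\rho_r+\gamma_1$ and $\zeta\triangleq1-\norm{\Gm}L_{f_1}^\rho-\norm{\Gu}L_{f_2}^\rho$. After rearrangement, the stability condition of \cite{source} and its constraint on $\bar\gamma_0$ read
\begin{align}
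\rho_\ini+\norm{\Hm\cC K_r}\inorm r+\norm{\Gm}b_{f_1}^0+\norm{\Gu}b_{f_2}^0&<\zeta\rho_r,\label{eq:stab}\\
\norm{\Hm}\bar\gamma_0&<\zeta\gamma_1.\label{eq:margin}
\end{align}
They force $\zeta>0$. With $c_i\triangleq L_{f_i}^{\rho_r}\rho_r+b_{f_i}^0$, the input bounds of \cite{source} are
\begin{align*}
\rho_{ur}&\triangleq\norm{\omega^{-1}\cC}\big(b_{K_r}\inorm r+c_1+\norm{\Hb}c_2\big),\\
\gamma_2&\triangleq\big(\norm{\omega^{-1}\cC}L_{f_1}^\rho+\norm{\omega^{-1}\cC\Hb}L_{f_2}^\rho\big)\gamma_1+\norm{\omega^{-1}}\bar\gamma_0,
\qquad \rho_u\triangleq\rho_{ur}+\gamma_2 .
\end{align*}

\subsection{Boundedness of the reference system}
Let $\pi$ be the nearest-point projection of $\R^n$ onto the ball $\norm x\le\rho$. For a signal $z$, let $\eta_i(z)$ be the signal $t\mapsto f_i(t,\pi z(t))$. Since $\pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:eta}
\tnorm{\eta_i(z)-\eta_i(z')}\le L_{f_i}^\rho\tnorm{z-z'}
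\end{equation}
for all continuous signals $z,z'$, however large. Consider the reference system with this cutoff and with a continuous disturbance $d$:
\begin{equation}\label{eq:perturbed}
\dot x=A_mx+B\omega u+\bar f(t,\pi x),\qquad
\omega u=\cC\big(K_rr-\eta_1(x)-\Hb\eta_2(x)\big)-d,\qquad x(0)=x_0 .
\end{equation}
When the states of $\cC$ and $\Hb$ are included, this is a globally Lipschitz differential equation. It therefore has a unique solution on $[0,\infty)$.

\begin{lemma}\label{lem:reference}
Let Assumptions~\ref{as:gain}--\ref{as:lyap} and conditions \eqref{eq:stab}, \eqref{eq:margin} hold. Then \eqref{eq:reference} has a unique solution on $[0,\infty)$, with $\inorm{x_\rt}<\rho_r$ and $\inorm{u_\rt}\le\rho_{ur}$. For all $\varepsilon,\tau\ge0$, the solution of \eqref{eq:perturbed} satisfies
\begin{equation}\label{eq:sensitivity}
\tnorm d\le\varepsilon\bar\gamma_0\quad\Longrightarrow\quad\tnorm{x-x_\rt}\le\varepsilon\gamma_1,\qquad\tnorm{u-u_\rt}\le\varepsilon\gamma_2 .
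\end{equation}
\end{lemma}
\begin{proof}
Put $\cN z\triangleq\Gm\eta_1(z)+\Gu\eta_2(z)$. The first equation of \eqref{eq:perturbed} says that $x=x_\ini+\Hm(\omega u+\eta_1(x))+\Hu\eta_2(x)$. Substituting the second gives
\begin{equation}\label{eq:loop}
x-\cN x=x_\ini+\Hm\cC K_rr-\Hm d .
\end{equation}
By \eqref{eq:eta}, $\cN$ is $(1-\zeta)$-Lipschitz for $\tnorm\cdot$, so the triangle inequality yields
\begin{equation}\label{eq:contraction}
\zeta\tnorm{z-z'}\le\tnorm{(z-\cN z)-(z'-\cN z')} .
\end{equation}

Let $(x_\rt,u_\rt)$ be the solution of \eqref{eq:perturbed} for $d=0$, and take $(z,z')=(x_\rt,0)$. By \eqref{eq:loop}, the right side of \eqref{eq:contraction} is at most the left side of \eqref{eq:stab}. Hence $\inorm{x_\rt}<\rho_r$. The cutoff is thus inactive, so $(x_\rt,u_\rt)$ solves \eqref{eq:reference}, and it is the only solution because $\bar f$ is locally Lipschitz. Moreover $\inorm{\eta_i(x_\rt)}\le c_i$, which gives $\inorm{u_\rt}\le\rho_{ur}$.

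Now take $(z,z')=(x,x_\rt)$. Then $\zeta\tnorm{x-x_\rt}\le\norm{\Hm}\tnorm d$, and \eqref{eq:margin} gives the state bound in \eqref{eq:sensitivity}. The input bound follows from \eqref{eq:eta} and
\[
u_\rt-u=\omega^{-1}\cC\big(\eta_1(x)-\eta_1(x_\rt)\big)+\omega^{-1}\cC\Hb\big(\eta_2(x)-\eta_2(x_\rt)\big)+\omega^{-1}d .\qedhere
\]
\end{proof}

\subsection{Transient and steady-state performance}
The next lemma concerns the estimator and the filter only.

\begin{lemma}\label{lem:estimator}
Let $\sigma$ be a continuous signal, and let $\hs$ be generated by \eqref{eq:adaptive} and
\begin{equation}\label{eq:error}
\dot{\tilde x}=-a\tilde x+\hs-\sigma,\qquad\tilde x(0)=0 .
\end{equation}
If $\tnorm\sigma\le b$, then $\tnorm{\hs}\le e^{-aT}b$. If in addition $\sigma$ is $\ell$-Lipschitz on $[0,\tau]$ and Assumption~\ref{as:F} holds, then
\begin{equation}\label{eq:Gamma}
\tnorm{\cF(\hs-\sigma)}\le\Gamma(T,b,\ell)\triangleq\kappa\big[(1-e^{-\nu T})b+(1-e^{-aT})b+2T\ell\big].
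\end{equation}
\end{lemma}
\begin{proof}
On $[0,T)$ we have $\hs=0$. For $i\ge1$, integrating \eqref{eq:error} over one sampling interval gives
\[
\tilde x(iT)=e^{-aT}\tilde x((i-1)T)+\frac{1-e^{-aT}}a\,\hs((i-1)T)-\int_0^Te^{-a\xi}\sigma(iT-\xi)\,d\xi .
\]
The first two terms cancel by \eqref{eq:adaptive}. Hence, for $t\in[iT,(i+1)T)$,
\begin{equation}\label{eq:average}
\hs(t)=e^{-aT}\int_0^Tw(\xi)\sigma(iT-\xi)\,d\xi,\qquad w(\xi)\triangleq\frac{ae^{-a\xi}}{1-e^{-aT}} .
\end{equation}
Since $w$ is a probability density on $[0,T]$, the integral is an average of values of $\sigma$ at times in $[t-2T,t]$. For $t\le\tau$ it has norm at most $b$, which proves the first claim. In the Lipschitz case it lies within $2T\ell$ of $\sigma(t)$, so on $[0,\tau]$
\[
\norm{\hs-\sigma}\le b\,\mathbf 1_{[0,T)}+(1-e^{-aT})b+2T\ell .
\]
By Lemma~\ref{lem:transition}, the impulse response $C_\cF(\theta(t))\Phi(t,\xi)B_\cF(\theta(\xi))$ of $\cF$ has norm at most $\kappa\nu e^{-\nu(t-\xi)}$. The integral of this bound over $\xi\in[0,t]$ is at most $\kappa$, and over $[0,t]\cap[0,T)$ it is at most $\kappa(1-e^{-\nu T})$. This proves \eqref{eq:Gamma}.
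\end{proof}

The sampling condition uses the following constants, of which the first two are those of \cite{source}:
\begin{align*}
b_\sigma&\triangleq b_Bb_{\tw}(\rho_u+b_{K_x}\rho)+L_f^\rho\rho+b_f^0,\\
b_{\dot x}&\triangleq b_{A_m}\rho+b_B(b_\omega\rho_u+b_{\tw}b_{K_x}\rho)+L_f^\rho\rho+b_f^0,\\
b_{\dot u}&\triangleq\norm K\big[\rho_u+(b_{B^\dagger}+\norm{\Hb}b_{B_u^\dagger})e^{-aT}b_\sigma+b_{K_r}\inorm r\big],\\
\ell_\sigma&\triangleq\norm{\tw}(b_Bb_{\dot u}+L_Bb_{\dot\theta}\rho_u)+l_{\bar f}^\rho+L_{\bar f}^\rho b_{\dot x}.
\end{align*}

\begin{theorem}\label{thm:reference}
Let Assumptions~\ref{as:gain}--\ref{as:F} and conditions \eqref{eq:stab}, \eqref{eq:margin} hold, and let $T$ satisfy
\begin{equation}\label{eq:T}
\gamma_0(T)\triangleq\Gamma(T,b_\sigma,\ell_\sigma)<\bar\gamma_0 .
\end{equation}
Then the closed loop \eqref{eq:plant}, \eqref{eq:predictor}--\eqref{eq:control} has a unique solution on $[0,\infty)$. With $\varepsilon\triangleq\gamma_0(T)/\bar\gamma_0<1$, it satisfies
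\begin{gather*}
\inorm x\le\rho,\qquad\inorm u\le\rho_u,\\
\inorm{x-x_\rt}\le\varepsilon\gamma_1,\qquad\inorm{u-u_\rt}\le\varepsilon\gamma_2,\qquad\inorm{y-y_\rt}\le\varepsilon b_{C_m}\gamma_1 .
\end{gather*}
\end{theorem}
\begin{proof}
Replace $\bar f(t,x)$ by $\bar f(t,\pi x)$ in \eqref{eq:plant}. The closed loop is then globally Lipschitz on each sampling interval, so its solution exists on $[0,\infty)$. Along this solution put
\[
\sigma\triangleq B\tw u+\bar f(\cdot,\pi x),\qquad d\triangleq\cF(\hs-\sigma).
\]
Subtracting the plant from the predictor gives \eqref{eq:error}. Since $\Pi B=\I$, we have $u+\Pi\sigma=\omega u+\eta_1(x)+\Hb\eta_2(x)$. Multiplying \eqref{eq:control} by $\omega$ therefore gives
\[
\omega\dot u=-\omega K(\omega u-q),\qquad q\triangleq K_rr-\eta_1(x)-\Hb\eta_2(x)-\Pi(\hs-\sigma).
\]
Thus $\omega u=\cC q$, and $(x,u)$ solves \eqref{eq:perturbed} with the disturbance $d$.

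Suppose that $\tnorm d\le\bar\gamma_0$ for some $\tau$. Lemma~\ref{lem:reference} gives $\tnorm x\le\rho$ and $\tnorm u\le\rho_u$. On $[0,\tau]$ we then read off $\norm\sigma\le b_\sigma$ from the definition of $\sigma$, $\norm{\dot x}\le b_{\dot x}$ from \eqref{eq:plant}, and $\norm{\dot u}\le b_{\dot u}$ from \eqref{eq:control} and the first claim of Lemma~\ref{lem:estimator}. By the product rule, $\sigma$ is $\ell_\sigma$-Lipschitz on $[0,\tau]$. Hence \eqref{eq:Gamma} shows that
\begin{equation}\label{eq:gap}
\tnorm d\le\bar\gamma_0\quad\Longrightarrow\quad\tnorm d\le\gamma_0(T)<\bar\gamma_0 .
\end{equation}

As an output of the filter $\cC$, the signal $d$ is continuous and $d(0)=0$. So $\tau\mapsto\tnorm d$ is continuous, starts at $0$, and by \eqref{eq:gap} never equals $\bar\gamma_0$. It therefore stays below $\bar\gamma_0$, and \eqref{eq:gap} gives $\inorm d\le\varepsilon\bar\gamma_0$. All five bounds now follow from Lemma~\ref{lem:reference}. In particular the cutoff is never active, so we have solved the original closed loop. That solution is unique because $\bar f$ is locally Lipschitz.
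\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The conclusions of \cite[Theorem~1]{source} are those above with $1$ in place of $\varepsilon$. Its sampling condition is $\gamma_0^*(T)<\bar\gamma_0$, where, in our notation and with $\lambda\triangleq(\lmax_{P_\cF}/\lmin_{P_\cF})^{1/2}\ge1$,
\begin{align*}
\gamma_0^*(T)&=\kappa\Big[\lambda^{3/2}\sqrt{1-e^{-2\nu T}}\;b_\sigma+\sqrt{n\lambda}\,\big((1-e^{-aT})b_\sigma+2T\ell_\sigma^*\big)\Big],\\
\ell_\sigma^*&=\norm{\tw}(b_Bb_{\dot u}^*+L_Bb_{\dot\theta}\rho_u)+l_f+L_f^\rho b_{\dot x},\\
b_{\dot u}^*&=\norm K\big[\rho_u+\sqrt n\,(1+\norm{\Hb})b_{B^\dagger}e^{-aT}b_\sigma+b_{K_r}\inorm r\big].
\end{align*}
The derivation of these constants in \cite[Lemma~10]{source} takes two things for granted.
\begin{enumerate}
\item[(i)] It uses $l_f$ and $L_f^\rho$ as Lipschitz constants of $\bar f$. In general they must be replaced by $l_{\bar f}^\rho$ and $L_{\bar f}^\rho$. Without a correction the theorem is false (Section~\ref{sec:example}).
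\item[(ii)] It uses $b_{B^\dagger}$ as a bound on $\norm{[B\ \,B_u]^{-1}}$, which amounts to $b_{B_u^\dagger}\le b_{B^\dagger}$. This is a normalization. It can always be arranged by multiplying $B_u$ and $\Hb$ by the same large constant, which leaves $\Pi$, and hence the controller, unchanged. We need it only for this comparison.
\end{enumerate}
With the correction (i) and the normalization (ii), we have $b_{\dot u}\le b_{\dot u}^*$ and $\ell_\sigma\le\ell_\sigma^*$. Since also $1-e^{-\nu T}\le\sqrt{1-e^{-2\nu T}}$, a termwise comparison gives $\gamma_0(T)\le\gamma_0^*(T)$ for every $T>0$. The original sampling condition, so read, implies \eqref{eq:T}.
\end{remark}

\begin{remark}[Dependence on $T$]
For fixed $\rho_r$, $\gamma_1$ and $\bar\gamma_0$, we have $\gamma_0(T)\le\kappa T[(\nu+a)b_\sigma+2\ell_\sigma]$. Thus \eqref{eq:T} holds for all small $T$, and the errors in Theorem~\ref{thm:reference} are $O(T)$, whereas $\gamma_0^*(T)$ is of order $\sqrt T$. The order $T$ cannot be improved for the input error. If $n=m=1$, $B=\omega=1$, $f\equiv1$ and $r=0$, then $u(T)=0$ and $u_\rt(T)=e^{-KT}-1$.
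\end{remark}

For the comparison with the ideal system, define as in \cite{source}
\begin{align*}
\alpha_1&\triangleq\norm{\Gm}c_1+\norm{\Gu}c_2+\norm{\Hm(\cC-\I)K_r}\inorm r,\\
\alpha_2&\triangleq\norm{\omega^{-1}\cC}c_1+\norm{\omega^{-1}\cC\Hb}c_2+\norm{(\omega^{-1}\cC-\I)K_r}\inorm r,\\
\alpha_3&\triangleq\norm{C_m\Gm}c_1+\norm{C_m\Gu}c_2+\norm{C_m\Hm(\cC-\I)K_r}\inorm r .
\end{align*}

\begin{theorem}\label{thm:ideal}
Under the hypotheses of Theorem~\ref{thm:reference}, and with the same $\varepsilon<1$,
\[
\inorm{x-x_\idt}\le\alpha_1+\varepsilon\gamma_1,\qquad
\inorm{u-u_\idt}\le\alpha_2+\varepsilon\gamma_2,\qquad
\inorm{y-y_\idt}\le\alpha_3+\varepsilon b_{C_m}\gamma_1 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:ideal}, $x_\idt=x_\ini+\Hm K_rr$. Hence \eqref{eq:loop} and \eqref{eq:perturbed} with $d=0$ give
\begin{align*}
x_\rt-x_\idt&=\Gm\eta_1(x_\rt)+\Gu\eta_2(x_\rt)+\Hm(\cC-\I)K_rr,\\
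u_\rt-u_\idt&=-\omega^{-1}\cC\eta_1(x_\rt)-\omega^{-1}\cC\Hb\eta_2(x_\rt)+(\omega^{-1}\cC-\I)K_rr,
\end{align*}
and $y_\rt-y_\idt=C_m(x_\rt-x_\idt)$. Since $\inorm{\eta_i(x_\rt)}\le c_i$, these three differences are bounded by $\alpha_1$, $\alpha_2$ and $\alpha_3$. It remains to add the bounds of Theorem~\ref{thm:reference}.
\end{proof}

\section{Application to a Scalar System}\label{sec:example}
This section shows that the correction in Remark~\ref{rem:compare}(i) cannot be omitted. The proofs above do not depend on it.

\subsection{Plant and controller}
Let $n=m=1$, let $\theta$ be constant, and let $h>0$ be small. Take
\[
B=C_m=K_r=1,\qquad K_x=-\frac1{10h},\qquad A=-1-K_x,\qquad \omega=1-h,\qquad\Omega=[1-h,1],
\]
with $f=0$ and $x_0=0$. Then $A_m=-1$ and $\bar f(t,x)=0.1x$. We may set $\rho_0$, $b_f^0$ and the Lipschitz constants of $f$, $B$, $B^\dagger$ and $K_x$ equal to $h$. Choose $a=h$ and $K=100/\omega$, and let $r=1$ on $[0,T)$ and $r=-1$ afterwards.

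Here $\Hm=1/(s+1)$ and $\cF=\cC=100/(s+100)$ have PPG $1$, and $\Gm=\frac s{s+1}\cdot\frac1{s+100}$ has the PPG bound $0.02$. The choices $(A_\cF,B_\cF,C_\cF)=(-100,100,1)$, $P=P_\cF=1$, $\mu_P=2$ and $\mu_\cF=200$ give $\kappa=\lambda=1$.

Take $\rho_r=1.2$, $\gamma_1=0.16$ and $\bar\gamma_0=0.14$. For fixed $T$ and $h\to0$, we have $\zeta\to0.998$ and $b_\sigma\to0.136$, and the uncorrected $\ell_\sigma^*$ tends to $0$. Conditions \eqref{eq:stab}, \eqref{eq:margin} and $\gamma_0^*(T)<\bar\gamma_0$ become, in the limit,
\[
1<0.998\cdot1.2,\qquad 0.14<0.998\cdot0.16,\qquad 0.136\sqrt{1-e^{-200T}}<0.14 .
\]
So for every $T$, the hypotheses printed in \cite{source} hold when $h$ is small. The printed conclusions are $\inorm{x-x_\rt}\le0.16$ and $\inorm{x-x_\idt}\le\alpha_1+\gamma_1$, where $\alpha_1+\gamma_1\to0.1824$.

\subsection{Closed-loop response}
By \eqref{eq:average} and continuous dependence on $h$, the solution on $[0,2T]$ converges as $h\to0$ to that of
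\[
\dot x=-0.9x+u,\qquad\dot u=-100(u+\hs-r),
\]
where $\hs=0$ on $[0,T)$ and $\hs=T^{-1}\int_0^T0.1x(\xi)\,d\xi$ on $[T,2T)$. Now let $T\to\infty$. On the first interval $x$ settles at $10/9$. The second value of $\hs$ therefore tends to $1/9$, and $x(2T)\to-100/81$.

The reference and ideal systems are stable and have unit DC gain from $r$ to the state, so $x_\rt(2T)$ and $x_\idt(2T)$ tend to $-1$. Both errors at time $2T$ thus tend to $19/81>0.23$ in absolute value. Fixing a large $T$ and then a small $h$ violates both printed theorems. Appending a decoupled state $\dot x_2=-x_2$ and taking $\Hb=0$ gives the same conclusion with $m<n$.

\section{Conclusion}
The performance bounds of \cite{source} follow from one contraction inequality for the reference loop with a cutoff, one averaging formula for the estimator, and one bound on a transition matrix. The argument uses the original Lyapunov and small-gain hypotheses and the sampling condition \eqref{eq:T}, which the original condition implies after the correction and normalization in Remark~\ref{rem:compare}. It also gives global existence of the closed-loop solution and an $O(T)$ bound on its distance to the reference system.

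\end{document}
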